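# The exact worst-case order of the Raviart–Thomas method for gradient constrained control on locally refined planar meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deckelnick, Günther and Hinze proved that their Raviart–Thomas discretization of an elliptic control problem with bounds on the control and on the gradient of the state converges like $h^{1/2}|\log h|^{1/2}$ on quasi-uniform meshes. We determine how far the mesh assumption can be relaxed on smooth planar domains, keeping their Slater condition. On shape regular meshes with element sizes between $ch^\beta$ and $h$, where $1<\beta\le2$, the worst-case order of the control error is exactly $1-\beta/2$. The worst case is taken over all shape regularity constants, and the lower bound holds for the test example of the original paper. For every $\beta>2$ the method can fail to converge for the Poisson equation, even if all constraints are inactive.

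**Mathematics Subject Classification (2020):** 49M25, 65N15, 65N30, 65N50

**Keywords:** Elliptic optimal control problem, gradient constraints, local refinement, lower bounds

## 1 Introduction

Bounds on the gradient of the state model bounds on material stresses. Since large stresses occur locally, it is natural to compute on locally refined meshes. The discrete constraint, however, is imposed on every element, so that an error on a few tiny elements can change the whole discrete optimal control.

In the present work we measure this effect for the scheme of Deckelnick, Günther and Hinze [5], whose estimate $\|u-u_h\|+\|y-y_h\|\le Ch^{1/2}|\log h|^{1/2}$ assumes quasi-uniformity. We work on smooth domains in two dimensions, with smooth coefficients and a Slater point. Let $\mathcal M_\beta$ be the class of shape regular mesh families with element sizes between $ch^\beta$ and $h$. For $1<\beta\le2$ and $\epsilon>0$ we prove

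$$\|u-u_h\|+\|y-y_h\|\le Ch^{1-\beta/2}\quad\text{for all data and all families in }\mathcal M_\beta,$$

$$\|u-u_h\|\ge h^{1-\beta/2+\epsilon}\quad\text{for the test example of [5] and some family in }\mathcal M_\beta,$$

see Theorems 4.1 and 6.3. The lower bound also holds for an example with analytic data. For $\beta>2$ and the Poisson equation, Theorem 6.4 provides a single family in $\mathcal M_\beta$ on which the controls fail to converge for all data, unless the optimal state is zero or a paraboloid over a disc. Thus convergence holds for all data throughout $\mathcal M_\beta$ if and only if $\beta\le2$. The minimal angles of our meshes are independent of $h$, but they are small and depend on $\beta$ and $\epsilon$.

Earlier work on this problem concentrates on upper bounds. Other discretizations are analyzed by Günther and Hinze [10], Ortner and Wollner [12] and Porwal and Shakya [13]; see also the survey [6]. The analysis in [5] rests on the maximum norm flux estimate of Gastaldi and Nochetto [9]. For conforming elements, Demlow, Leykekhman, Schatz and Wahlbin [8] obtain maximum norm gradient estimates under a grading condition stronger than shape regularity, whereas local energy estimates need only shape regularity [7]. For Raviart–Thomas elements on adaptive meshes, Wu and Zhang [19] leave the corresponding $L^p$ stability as a hypothesis. An example of non-convergence with a different cause, the discretization of control bounds, is given in [17].

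Our meshes contain a polar version of the pattern of flat triangles of Babuška and Aziz [1], with fixed angles. This pattern amplifies the discrete flux. Amplification alone gives no lower bound for the control problem, because the control can cancel it. The main step is to show that the discrete optimal control is forced to do so, and to determine the resulting error. We know of no earlier sharp result on the effect of local refinement for this problem.

## 2 Mathematical setting

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain. Let $A$ be a smooth, symmetric, uniformly positive definite matrix field on $\bar\Omega$, let $a_0\ge0$ be smooth and let $f\in L^\infty(\Omega)$. The state $y$ of $u\in L^2(\Omega)$ solves

$$-\operatorname{div}(A\nabla y)+a_0y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{2.1}$$

and $\mathbf v=A\nabla y$ is its flux. We have $\|y\|_{W^{2,q}}\le C\|f+u\|_{L^q}$ for $1<q<\infty$. In [5], $f$ is nonzero only in the test example. We call $A=I$, $a_0=0$ the Poisson case.

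We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_U$ for the norm of $L^2(U)$. Further, $\fint$ is the mean value, $\operatorname{curl}\psi=(\partial_2\psi,-\partial_1\psi)$, and $\operatorname{dev}M$ is the trace-free part of a matrix $M$.

Given $\alpha,\delta>0$, $a<b$, $y_0\in L^2(\Omega)$ and $K=\{u\in L^2(\Omega)\mid a\le u\le b\}$, the control problem is

$$\min_{u\in K}J(u)=\tfrac12\|y-y_0\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to }|\nabla y|\le\delta\text{ in }\bar\Omega.\tag{2.2}$$

We assume the Slater condition

$$|\nabla\hat y|\le\delta-\delta_0\quad\text{for some }\delta_0>0\text{ and the state }\hat y\text{ of some }\hat u\in K.\tag{2.3}$$

Then (2.2) has a unique solution. We shall need the following weighted estimate.

**Lemma 2.1.** *Let $0<\lambda<1$, $x_0\in\bar\Omega$, $0<t\le1$ and $\sigma=(|x-x_0|^2+t^2)^{1/2}$. If $z\in H^2\cap H^1_0$ and $\mathbf W=A\nabla z$, then*

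$$\|\sigma^{-\lambda}\mathbf W\|+\|\sigma^{1-\lambda}\nabla\mathbf W\|\le C\|\sigma^{1-\lambda}\operatorname{div}\mathbf W\|,$$

*with $C$ independent of $x_0$ and $t$.*

*Proof.* Put $\varrho=|x-x_0|$, $\phi=\operatorname{div}\mathbf W$ and $\Phi(x)=\int_\Omega|x-\xi|^{-1}|\phi(\xi)|\,d\xi$. The Stein–Weiss inequality [16] states that $\|\varrho^{-\lambda}\Phi\|\le C\|\varrho^{1-\lambda}\phi\|$. The Green function satisfies $|D_x^jG(x,\xi)|\le C|x-\xi|^{-j}$ for $j=1,2$ [11], so that $|\mathbf W|\le C\Phi$.

Following Stein [15], we commute the $L^2$-bounded operator $\phi\mapsto D^2z$ with $\varrho^{1-\lambda}$. Since $|\varrho(x)^{1-\lambda}-\varrho(\xi)^{1-\lambda}|\le\varrho(x)^{-\lambda}|x-\xi|$, the commutator applied to $\phi$ is bounded pointwise by $C\varrho^{-\lambda}\Phi$. This proves the estimate with $\varrho$ in place of $\sigma$. The claim follows from $\varrho\le\sigma$, $\sigma^{1-\lambda}\le\varrho^{1-\lambda}+t^{1-\lambda}\le2\sigma^{1-\lambda}$ and the unweighted $H^2$ estimate. ∎

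## 3 Finite element discretization

Let $(\mathcal T_h)$ be conforming triangulations of $\bar\Omega$, in which a boundary element may have one curved edge. Put $h_T=\operatorname{diam}T$, $h=\max h_T$ and $\underline h=\min h_T$. We always assume that $h$ is sufficiently small and that the family is *shape regular*: every $T$ contains a disc of radius $\kappa h_T$, with $\kappa>0$ independent of $h$. The family belongs to $\mathcal M_\beta$ if in addition $\underline h\ge ch^\beta$. The meshes of [5] form the class $\mathcal M_1$.

Let $\mathbf V_h\subset H(\operatorname{div},\Omega)$ be the lowest order Raviart–Thomas space, $Y_h$ the space of piecewise constants, and $\pi_h$ the $L^2$ projection onto $Y_h$. Put $(\mathbf v,\mathbf w)_A=(A^{-1}\mathbf v,\mathbf w)$. The discrete state and flux $(y_h,\mathbf v_h)\in Y_h\times\mathbf V_h$ of a control $u$ are defined by

$$(\mathbf v_h,\mathbf w)_A+(y_h,\operatorname{div}\mathbf w)=0\quad\forall\mathbf w\in\mathbf V_h,\qquad\operatorname{div}\mathbf v_h=\pi_h(a_0y_h-f-u).\tag{3.1}$$

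The discrete problem of [5] is

$$\min_{u\in K}J_h(u)=\tfrac12\|y_h-y_0\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to }\Big|\fint_TA^{-1}\mathbf v_h\Big|\le\delta\quad\forall T\in\mathcal T_h.\tag{3.2}$$

We recall standard facts that need only shape regularity, see [3]. The interpolant $\Pi$ which preserves all edge fluxes satisfies $\operatorname{div}\Pi=\pi_h\operatorname{div}$ and

$$\|\mathbf w-\Pi\mathbf w\|_{L^q(T)}\le Ch_T^{1+2/q-2/p}\|\nabla\mathbf w\|_{L^p(T)}\tag{3.3}$$

for $1<p\le q\le\infty$, provided the exponent is positive. For a fixed control,

$$\|y-y_h\|+\|\mathbf v-\mathbf v_h\|\le Ch\|f+u\|.\tag{3.4}$$

Consequently

$$|J(u)-J_h(u)|+\|J'(u)-J_h'(u)\|\le Ch\qquad\forall u\in K.\tag{3.5}$$

Let $\mathbf Z_h$ consist of the divergence-free fields in $\mathbf V_h$; they are piecewise constant. Let $R_h$ be the $(\cdot,\cdot)_A$-orthogonal projection onto $\mathbf Z_h$. Continuous and discrete fluxes are orthogonal to $\mathbf Z_h$. Hence, for any continuous flux $\mathbf v$ and any discrete flux $\mathbf v_h$,

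$$\mathbf v_h=\mathbf w+R_h(\mathbf v-\mathbf w)\qquad\text{if }\mathbf w\in\mathbf V_h,\ \operatorname{div}\mathbf w=\operatorname{div}\mathbf v_h.\tag{3.6}$$

We estimate $R_h$ by weighted norms, as in [9], down to the scale $h$. Below that scale we use Widman's hole-filling argument [18]; a related gain for conforming elements is found in [2]. We write $B_t=B_t(x_0)$ and $\Omega_t=\Omega\cap B_t$.

**Lemma 3.1.** *Let $4\le q\le\infty$ and $2/q<\epsilon<1$. Then $\|R_h\mathbf g\|_{\Omega_h}\le Ch^{1-\epsilon}\|\mathbf g\|_{L^q}$, uniformly in $x_0\in\bar\Omega$.*

*Proof.* Let $\lambda=1-\epsilon$ and $\sigma=(|x-x_0|^2+\Lambda^2h^2)^{1/2}$, with $\Lambda\ge2$ to be chosen. Put $\mathbf e=R_h\mathbf g$. There is $z_h\in Y_h$ with

$$(\mathbf g-\mathbf e,\mathbf w)_A=(z_h,\operatorname{div}\mathbf w)\qquad\forall\mathbf w\in\mathbf V_h.$$

The field $\mathbf w=\Pi(\sigma^{2\lambda}\mathbf e)$ satisfies $\operatorname{div}\mathbf w=\pi_h(\nabla\sigma^{2\lambda}\cdot\mathbf e)$ and $|\mathbf w-\sigma^{2\lambda}\mathbf e|\le C\Lambda^{-1}\sigma^{2\lambda}|\mathbf e|$. For large $\Lambda$ we infer

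$$\|\sigma^\lambda\mathbf e\|\le C\|\sigma^\lambda\mathbf g\|+C\|\sigma^{\lambda-1}z_h\|.$$

Take $\mathbf W$ as in Lemma 2.1 with $\operatorname{div}\mathbf W=\sigma^{2\lambda-2}z_h$. Since $(\mathbf e,\mathbf W)_A=0$ and $h\le\sigma/\Lambda$, that lemma and (3.3) give

$$\|\sigma^{\lambda-1}z_h\|^2=(\mathbf g,\Pi\mathbf W)_A+(\mathbf e,\mathbf W-\Pi\mathbf W)_A\le C\big(\|\sigma^\lambda\mathbf g\|+\Lambda^{-1}\|\sigma^\lambda\mathbf e\|\big)\|\sigma^{\lambda-1}z_h\|.$$

Fixing $\Lambda$ large, we obtain $\|\sigma^\lambda R_h\mathbf g\|\le C\|\sigma^\lambda\mathbf g\|$. As $R_h$ is self-adjoint, the same holds with $\sigma^{-\lambda}$. Finally, $\|\sigma^{-\lambda}\mathbf g\|\le C\|\mathbf g\|_{L^q}$ because $\lambda<1-2/q$, and $\sigma\le Ch$ on $\Omega_h$. ∎

**Lemma 3.2.** *There is $\nu_0=\nu_0(\kappa,\Omega,A)\in(0,1)$ such that, for $q,\epsilon$ as in Lemma 3.1,*

$$\|R_h\mathbf g\|_{L^\infty}\le Ch^{-\epsilon}(h/\underline h)^{1-\nu_0}\|\mathbf g\|_{L^q}.$$

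*Proof.* Fix $x_0\in T\in\mathcal T_h$, and put $\mathbf e=R_h\mathbf g$ and $E(t)=\|\mathbf e\|_{\Omega_t}^2$. Shape regularity implies $h_{T'}\le C(h_T+\operatorname{dist}(x_0,T'))$ for all $T'$. Hence there is a constant $M$ with the following property. If $h_T\le t\le h$ and $R=Mt$, then the elements meeting $B_{4t}$ lie in $B_R$, and those meeting $B_{2R}$ lie in $B_{MR}$.

Choose $t'\in\{t,4t\}$ with $\operatorname{dist}(x_0,\partial\Omega)\notin(t'/2,2t')$. After scaling, the sets $U=\Omega_{MR}\setminus\bar B_{t'}$ are uniformly Lipschitz domains, so Poincaré's inequality holds on $U$ with constant $CR$. As $\Omega_{MR}$ is simply connected, $\mathbf e=\operatorname{curl}\psi$ there, with $\int_U\psi=0$.

Let $\chi=1$ on $B_R$, $\chi=0$ outside $B_{2R}$ and $|\nabla\chi|\le1/R$. Let $\phi$ be the piecewise affine nodal interpolant of $\chi\psi$. Then $\operatorname{curl}\phi\in\mathbf Z_h$ equals $\mathbf e$ on $\Omega_{4t}$ and vanishes outside $\Omega_{MR}$. Moreover,

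$$\|\nabla\phi\|_U\le C\|\mathbf e\|_U+CR^{-1}\|\psi\|_U\le C\|\mathbf e\|_U.$$

From $(\mathbf e-\mathbf g,\operatorname{curl}\phi)_A=0$ we get $E(t)\le C(E(M^2t)-E(t))+C\|\mathbf g\|^2_{\Omega_{M^2t}}$. By Hölder's inequality, there is therefore a fixed $\vartheta<1$ with

$$E(t)\le\vartheta E(M^2t)+C(t/h)\,h^{2-2\epsilon}\|\mathbf g\|_{L^q}^2.$$

Iteration and Lemma 3.1 yield $E(h_T)\le C(h_T/h)^{2\nu_0}h^{2-2\epsilon}\|\mathbf g\|_{L^q}^2$. This proves the claim, since $\mathbf e$ is constant on $T$. ∎

**Lemma 3.3.** *Let $0<\epsilon<1$. Uniformly in $u\in K$ and $x_0\in\bar\Omega$, the fluxes of $u$ satisfy*

$$\|\mathbf v-\mathbf v_h\|_{\Omega_h}\le Ch^{2-\epsilon},\qquad\|\mathbf v-\mathbf v_h\|_{L^\infty}\le Ch^{1-\epsilon}(h/\underline h)^{1-\nu_0}.$$

*Proof.* Fix a finite $q\ge4$ with $2/q<\epsilon$. Every $\phi\in L^{q'}$ can be written as $\operatorname{div}\mathbf W$ with $\|\mathbf W\|_{W^{1,q'}}\le C\|\phi\|_{L^{q'}}$. By (3.3) and Sobolev's embedding, $\|\Pi\mathbf W\|\le C\|\phi\|_{L^{q'}}$. The identity $(y_h-\pi_hy,\phi)=(\mathbf v-\mathbf v_h,\Pi\mathbf W)_A$ and (3.4) therefore give $\|y-y_h\|_{L^q}\le Ch$.

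Let $\tilde{\mathbf v}=A\nabla\tilde y$, where $\tilde y\in H_0^1$ and $\operatorname{div}\tilde{\mathbf v}=a_0y_h-f-u$. Then $\|\mathbf v-\tilde{\mathbf v}\|_{W^{1,q}}\le Ch$. The field $\mathbf g=\tilde{\mathbf v}-\Pi\tilde{\mathbf v}$ satisfies $\|\mathbf g\|_{L^q}\le Ch$ and $\|\mathbf g\|_{L^\infty}\le Ch^{1-\epsilon}$. By (3.6), $\tilde{\mathbf v}-\mathbf v_h=\mathbf g-R_h\mathbf g$. Now apply Lemmas 3.1 and 3.2. ∎

## 4 Error analysis

**Theorem 4.1.** *Let $1<\beta\le2$ and $(\mathcal T_h)\in\mathcal M_\beta$, and let $u$ solve (2.2). For small $h$, problem (3.2) has a unique solution $u_h$, and*

$$\|u-u_h\|+\|y-y_h\|\le Ch^{1-\beta/2+\nu},\qquad\nu=(\beta-1)\nu_0/4>0.$$

*Proof.* We use the familiar comparison with the Slater point, as in [12]. Lemma 3.3 with $\epsilon=2\nu$ and the Hölder continuity of $\nabla y$ show that, for every control in $K$,

$$\Big|\nabla y(x)-\fint_TA^{-1}\mathbf v_h\Big|\le\tau:=Ch^{2-\beta+2\nu},\qquad x\in T\in\mathcal T_h.\tag{4.1}$$

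Put $t=\tau/\delta_0$. Then $u'=(1-t)u+t\hat u$ is feasible for (3.2), so $u_h$ exists and is unique. Likewise $u''=(1-t)u_h+t\hat u$ is feasible for (2.2). Strong convexity, (3.5) and $h\le C\tau$ give

$$\tfrac\alpha2\|u''-u\|^2\le J(u'')-J(u)\le J_h(u_h)-J_h(u')+C\tau\le C\tau.$$

Thus $\|u-u_h\|\le C\tau^{1/2}$, and (3.4) yields the bound for the state. ∎

The loss of order disappears if the constraint is not refined with the mesh.

**Corollary 4.2.** *Cover $\bar\Omega$ by unions of elements with diameter at most $Ch$ and area at least $ch^2$, and take the mean values in (3.2) over these sets. Then $\|u-u_h\|+\|y-y_h\|\le C_\epsilon h^{1/2-\epsilon}$ for every $\epsilon>0$, on every shape regular family.*

*Proof.* The first estimate of Lemma 3.3 gives (4.1) for these sets, with $\tau=Ch^{1-\epsilon}$. The rest of the argument is unchanged. ∎

## 5 Construction of the meshes

### 5.1 A polygonal patch

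Let $n$ be large, $\theta=\pi/n$, $N\ge4$ even and $\rho=2^{-N/2}$. From now on constants may depend on $n$, but not on $N$. Identifying $\mathbb R^2$ with $\mathbb C$, put

$$z_{k,j}=2^{-k/2}e^{\mathrm ij\theta},\qquad0\le k\le N+1,\quad j\equiv k\pmod2.$$

We call $k$ the ring of $z_{k,j}$. Let $P$ be the regular $n$-gon with vertices $z_{0,j}$. We divide it into the triangles

$$[z_{0,j-1},z_{1,j},z_{0,j+1}],\qquad[z_{k,j},z_{k+1,j\pm1},z_{k+2,j}]\quad(0\le k<N),\qquad[z_{N,j},z_{N+1,j\pm1},0].$$

They form three similarity classes, which do not depend on $N$. The *core* $D$ is the union of the triangles of the third kind and those of the second kind with $k\ge N-2$. The triangulated set $\rho^{-1}D$ is independent of $N$.

Let $X$ be the space of continuous piecewise affine functions on $P$, and let $X_0$ consist of those that vanish on $\partial P$. We call $\psi\in X$ *discrete harmonic* if $\nabla\psi\perp\nabla X_0$.

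Let $\Theta$ be the rotation by $2\theta$. The $m$-th *mode* of a function or a vector field is

$$\psi^{(m)}=\frac1n\sum_{l=1}^ne^{-2\mathrm iml\theta}\,\psi\circ\Theta^l,\qquad\mathbf w^{(m)}=\frac1n\sum_{l=1}^ne^{-2\mathrm iml\theta}\,\Theta^{-l}\mathbf w\circ\Theta^l.$$

On $P$ and on $D$ these maps are mutually orthogonal projections in $L^2$ (for $m$ modulo $n$) and contractions in every $L^q$. They commute with $\nabla$, with curl and with elementwise averaging. We put

$$Q\mathbf w=\mathbf w^{(2)}+\mathbf w^{(-2)}.$$

The projection $Q$ annihilates constants and the field $x$. It fixes $Bx$ if $B$ is symmetric and trace-free.

A function $\psi\in X$ of mode $m\in\{1,2\}$ has nodal values $\psi(z_{k,j})=p_ke^{\mathrm imj\theta}$ and $\psi(0)=0$. We compute its discrete Laplacian by the cotangent formula. In a triangle of the second kind, the cotangents at the vertices on the rings $k$, $k+1$, $k+2$ are

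$$\frac{\sqrt2-\cos\theta}{\sin\theta},\qquad\frac{2\sqrt2-3\cos\theta}{\sin\theta},\qquad\frac{\cos\theta-1/\sqrt2}{\sin\theta}.$$

The base angles of a triangle of the first kind have the reciprocal of the last number as their cotangent. Multiply the stiffness matrix by $2\sqrt2\sin\theta$. Then an edge between the rings $k$ and $k+1$ has weight $1$ for $1\le k<N$ and weight $\omega$ for $k=0$, while an edge between the rings $k$ and $k+2$ has weight $-\gamma$. Here

$$\gamma=6\sqrt2\cos\theta-8,\qquad\omega=\frac{3-2\sqrt2\cos\theta}{\sqrt2\cos\theta-1}.$$

With $\xi=\cos m\theta$, the residuals on the rings $2\le k<N$ and on the ring $1$ are, up to the factor $e^{\mathrm imj\theta}$,

$$\gamma(p_{k+2}-2p_k+p_{k-2})-2\xi(p_{k+1}+p_{k-1})+4p_k,\tag{5.1}$$

$$\gamma p_3-2\xi p_2+(2\omega+2-\gamma)p_1-2\omega\xi p_0.\tag{5.2}$$

For $p_k=t^k$ they equal $t^kF_1(t,\xi)$ and $F_2(t,\xi)$, where

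$$F_1=\gamma(t-t^{-1})^2-2\xi(t+t^{-1})+4,\qquad F_2=\gamma t^3-2\xi t^2+(2\omega+2-\gamma)t-2\omega\xi.$$

**Lemma 5.1.** *For large $n$, the function $F_1(\cdot,\cos2\theta)$ has zeros $0<t_2<t_1<1$, and $F_2(t_2,\cos2\theta)\ne0$. If we write $t_1=2^{-s/2}$, then $s\to0$ as $n\to\infty$.*

*Proof.* In terms of $\lambda=t+t^{-1}$ we have $F_1=\gamma(\lambda^2-4)-2\xi\lambda+4$. For $\theta=0$ and $\xi=1$ the roots are $2$ and $3/\sqrt2$. For small $\theta>0$ and $\xi=\cos2\theta$, the value at $\lambda=2$ is $4(1-\xi)>0$, so the perturbed roots satisfy $2<\lambda_1<\lambda_2$. They give $t_1\to1$ and $t_2\to1/\sqrt2$.

For every $\theta$, both $F_1$ and $F_2$ vanish at $(1/\sqrt2,\cos\theta)$, because linear functions are discrete harmonic. For $\theta=0$ the Jacobian at this point is

$$\frac{\partial(F_1,F_2)}{\partial(t,\xi)}=\begin{pmatrix}24\sqrt2-34&-3\sqrt2\\3\sqrt2-4&1-2\sqrt2\end{pmatrix},$$

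with determinant $80\sqrt2-112\ne0$. Hence $(F_1,F_2)$ is injective on a fixed neighbourhood of $(1/\sqrt2,1)$ for all small $\theta$. It cannot also vanish at $(t_2,\cos2\theta)$. ∎

We assume henceforth that $s<1/2$ and that $N$ is sufficiently large. The next lemma shows that the second mode is amplified by the factor $\rho^{s-1}$ on its way to the core.

**Lemma 5.2.** *Let $\psi\in X$ be of mode $2$, and suppose that $\nabla\psi-\mathbf g\perp\nabla X_0$. Then*

$$\|\nabla\psi\|_P\le C\rho^{1-s}\|\nabla\psi\|_{L^\infty(D)}+C\|\mathbf g\|_{L^4(P)}.$$

*Proof.* Every function of mode $2$ satisfies $|p_k|\le C\|\nabla\psi\|_P$, since $z_{k,j}$ and $z_{k,j+2}$ are joined by two edges. Also $|p_k|\le C\rho\|\nabla\psi\|_{L^\infty(D)}$ for $k\ge N-2$. Put $d_k=p_{k+1}-\lambda_2p_k+p_{k-1}$. Then (5.1) equals $\gamma(d_{k+1}-\lambda_1d_k+d_{k-1})$.

Let $\Psi$ be the discrete harmonic function of mode $2$ with $p_0=1$. Its energy is at most that of the function $\Psi^c$ with $p_k=2^{-k/2}$, which does not depend on $N$. We claim that $|d_1|+|d_2|\ge c$ for $\Psi$.

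Otherwise a diagonal limit as $N\to\infty$ gives a bounded sequence $(p_k)$ with $p_0=1$ and $d_1=d_2=0$, for which (5.1) and (5.2) vanish. Then all $d_k$ vanish, and boundedness forces $p_k=t_2^k$. This contradicts $F_2(t_2,\cos2\theta)\ne0$.

Now return to $\psi$ and put $G=\|\mathbf g\|_{L^4(P)}$. We have $\psi-p_0\Psi\in X_0$ and $\|\nabla(\psi-p_0\Psi)\|_P\le CG$. The claim therefore yields

$$\|\nabla\psi\|_P\le C|p_0|+CG\le C(|d_1|+|d_2|)+CG.$$

The gradient of a nodal basis function on the ring $k$ has $L^{4/3}$ norm at most $C2^{-k/4}$. Thus $|d_{k+1}-\lambda_1d_k+d_{k-1}|\le C2^{-k/4}G$ for $2\le k<N$. Solving this recursion backwards gives

$$|d_1|+|d_2|\le Ct_1^{-N}(|d_{N-1}|+|d_N|)+CG\sum_kt_1^{-k}2^{-k/4}.$$

The sum is bounded because $s<1/2$, and $t_1^{-N}=\rho^{-s}$. ∎

**Lemma 5.3.** *Let $\mathbf v_h$ be a real Raviart–Thomas field on $P$ which is orthogonal to $\operatorname{curl}X_0$. Put $\bar g=\fint_P\operatorname{div}\mathbf v_h$ and $G=\|\operatorname{div}\mathbf v_h-\bar g\|_P$. Then, for every unit vector $e$,*

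$$\|Q\mathbf v_h\|_P\le C\rho^{1-s}\max_T\Big|\fint_T\mathbf v_h\Big|+CG,\tag{5.3}$$

$$\max_T\,e\cdot\fint_T\mathbf v_h\ge e\cdot\fint_P\mathbf v_h+c\rho^{s-1}\|Q\mathbf v_h\|_P-C\rho^{-1}G-|\bar g|.\tag{5.4}$$

*Proof.* Choose $\mathbf W\in H_0^1(P)^2$ with $\operatorname{div}\mathbf W=\operatorname{div}\mathbf v_h-\bar g$ and $\|\mathbf W\|_{H^1}\le CG$. By (3.3), $\mathbf w=\Pi\mathbf W$ satisfies $\|\mathbf w\|_{L^4}\le CG$, and hence $|\mathbf w|\le C\rho^{-1/2}G$ on $D$. We can write

$$\mathbf v_h=\operatorname{curl}\psi+\mathbf w+\tfrac12\bar gx,\qquad\psi\in X,$$

and then $\operatorname{curl}\psi+\mathbf w\perp\operatorname{curl}X_0$. Lemma 5.2, applied to $\psi^{(2)}$, gives

$$\|Q\mathbf v_h\|_P\le C\rho^{1-s}\|\nabla\psi^{(2)}\|_{L^\infty(D)}+CG.\tag{5.5}$$

Since $\operatorname{curl}\psi^{(2)}$ is the second mode of the elementwise average of $\mathbf v_h-\mathbf w$, we obtain (5.3).

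Next write $\psi=\psi_0+\psi_1+\psi_2$. Here $\psi_0\in X_0$, the sum $\psi_1+\psi_2$ is discrete harmonic, and $\psi_1$ consists of the modes $\pm1$ of that sum. Then $\|\nabla\psi_0\|_P\le CG$, so $|\nabla\psi_0|\le C\rho^{-1}G$ on $D$. The function $\psi_1$ is discrete harmonic and has the boundary values of a linear function, so it is linear. The function $\psi_2$ is discrete harmonic and has no modes $\pm1$, so $\operatorname{curl}\psi_2$ has mean zero on $P$ and on $D$. Thus, for $T\subset D$,

$$e\cdot\fint_T\mathbf v_h\ge e\cdot\fint_P\mathbf v_h+e\cdot\operatorname{curl}\psi_2|_T-C\rho^{-1}G-|\bar g|.$$

Moreover $\|\nabla\psi^{(2)}\|_{L^\infty(D)}\le\|\nabla\psi_2\|_{L^\infty(D)}+C\rho^{-1}G$. By (5.5), it remains to show that

$$\max_D\,e\cdot\operatorname{curl}\psi_2\ge c\|\nabla\psi_2\|_{L^\infty(D)}.$$

Suppose that no such $c$ exists. Compactness on $\rho^{-1}D$ gives a unit vector $e$ and a discrete harmonic $\psi_2$ whose gradient is nonzero, has mean zero and satisfies $e\cdot\operatorname{curl}\psi_2\le0$. Then $e\cdot\operatorname{curl}\psi_2=0$, so $\nabla\psi_2$ can jump only across edges of one direction.

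Around an interior vertex, $\nabla\psi_2$ therefore takes at most two values, separated by a straight line. The discrete equation at that vertex forces them to agree. Every interior edge of $D$ ends at an interior vertex, so $\nabla\psi_2$ is constant and hence zero. This is a contradiction. ∎

### 5.2 Meshes of $\Omega$

We first extend the patch to a square. Divide each side of $[-\frac32,\frac32]^2$ into equal edges of length $H\in[2\sin\theta,2\sqrt3\sin\theta]$. By Chew's theorem [4], the region between this square and $P$ can be triangulated without new boundary vertices, with angles of at least $30^\circ$ and edge lengths in $[2\sin\theta,4\sin\theta]$.

Surround the square by successive frames of squares of side $H,H/2,\dots,\rho H$. Join the centre of each of these squares to the mesh points on its boundary. The result is a triangulated square $S\subset[-2,2]^2$ whose boundary vertices are the points of $\rho H\mathbb Z^2\cap\partial S$.

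**Lemma 5.4.** *Let $n$ be large. For every symmetric trace-free $B$ there is $\phi_B\in X_0$, extended by zero, with*

$$\|Bx-\Pi(Bx)-\operatorname{curl}\phi_B\|_S\le\tfrac34\|Bx\|_P.$$

*Proof.* The contribution of $S\setminus P$ is at most $C|B|/n$, with an absolute constant $C$. Write $Bx=\operatorname{curl}\operatorname{Re}(\zeta z^2)$ with $\zeta\in\mathbb C$. With the nodal interpolant $I_h$, put $\phi_B=\operatorname{Re}(\zeta(\Psi^c-I_hz^2))$. Since $\Pi\operatorname{curl}=\operatorname{curl}I_h$, the error on $P$ is $\operatorname{curl}\operatorname{Re}(\zeta(z^2-\Psi^c))$.

The function $\Psi^c$ is affine on the triangles $[0,z_{0,j},z_{1,j\pm1}]$ and on those of the first kind. On such triangles adjacent to the ray of angle $j\theta$, its derivatives along and across that ray are $e^{2\mathrm ij\theta}(1+O(\theta))$ and $e^{2\mathrm ij\theta}(2\mathrm i+O(\theta))$. Hence $\nabla(\Psi^c-z^2/|z|)=O(\theta)$ uniformly. As $n\to\infty$, the squared relative error on $P$ therefore tends to

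$$\frac{\int_0^1\big((1-2t)^2+4(1-t)^2\big)t\,dt}{\int_0^18t^3\,dt}=\frac14.\qquad∎$$

Given $\beta>1$, define $r$ by

$$\rho=r^{\beta-1}.\tag{5.6}$$

Take a quasi-uniform triangulation of $\Omega$ which, outside a boundary strip of width $O(r\rho)$, is the triangulated square lattice $r\rho H\mathbb Z^2$. Select lattice points $x_1,\dots,x_I$ such that the squares $S_i=x_i+rS\subset\Omega$ do not overlap and have distance at least $r$ from $\partial\Omega$. In each $S_i$, replace the mesh by the scaled mesh of $S$.

Then $h=r/2$ and $\underline h\ge cr\rho$. Letting $N\to\infty$ with $n$ fixed, we obtain a family in $\mathcal M_\beta$. We put $P_i=x_i+rP$ and $\Sigma=\bigcup S_i$. We let $Q$ act on each $P_i$ by scaling, and as zero elsewhere.

For the rest of the paper we consider the Poisson case. Let $u\in L^2(\Omega)$ have state $y$ and flux $\mathbf v$, and define

$$M_i=\fint_{S_i}D^2y,\qquad B_i=\operatorname{dev}M_i,\qquad\operatorname{osc}^2=\sum_i\|D^2y-M_i\|_{S_i}^2,$$

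$$\mathbf b=\sum_iB_i(x-x_i)\mathbf 1_{P_i},\qquad\mathbf g=(\mathbf v-\Pi\mathbf v)\mathbf 1_{\Omega\setminus\Sigma}.$$

The next lemma shows that a control close to $u$ cannot remove the second mode.

**Lemma 5.5.** *Let $u_h\in L^2(\Omega)$ have the discrete flux $\mathbf v_h$, and put $G_i=\|\operatorname{div}\mathbf v_h-\fint_{P_i}\operatorname{div}\mathbf v_h\|_{P_i}$. Then*

$$\|Q\mathbf v_h-\mathbf b\|\le\tfrac34\|\mathbf b\|+Cr\big(\|u-u_h\|+\operatorname{osc}\big)+\|R_h\mathbf g\|_\Sigma,\tag{5.7}$$

$$\Big(\sum_iG_i^2\Big)^{1/2}\le\|u-u_h\|+C\operatorname{osc}.\tag{5.8}$$

*Proof.* On $S_i$ we have

$$\mathbf v=\fint_{S_i}\mathbf v+\tfrac12(\operatorname{tr}M_i)(x-x_i)+B_i(x-x_i)+\mathbf r_i,\qquad\nabla\mathbf r_i=D^2y-M_i,\tag{5.9}$$

where $\mathbf r_i$ has mean zero. The first two terms are fixed by $\Pi$ and annihilated by $Q$. Hence $\|Q\mathbf v-\mathbf b\|\le Cr\operatorname{osc}$.

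Put $\mathbf w=\Pi\mathbf v+\sum_i\operatorname{curl}\big(r^2\phi_{B_i}((\cdot-x_i)/r)\big)$ and $\mathbf g_1=(\mathbf v-\mathbf w)\mathbf 1_\Sigma$. Lemma 5.4 gives $\|\mathbf g_1\|\le\frac34\|\mathbf b\|+Cr\operatorname{osc}$. By (3.6), the discrete flux $\tilde{\mathbf v}_h$ of $u$ satisfies

$$\mathbf v-\tilde{\mathbf v}_h=(\mathbf g_1-R_h\mathbf g_1)+\mathbf g-R_h\mathbf g.$$

As $Q\mathbf g=0$, we get $\|Q(\mathbf v-\tilde{\mathbf v}_h)\|\le\|\mathbf g_1\|+\|R_h\mathbf g\|_\Sigma$.

Let $\mathbf z$ be the continuous flux of $u$ minus that of $u_h$. Then $\|\mathbf z\|_{H^1}\le C\|u-u_h\|$. Poincaré's inequality and (3.4) give

$$\|Q(\tilde{\mathbf v}_h-\mathbf v_h)\|\le\|Q\mathbf z\|+\|\mathbf z-(\tilde{\mathbf v}_h-\mathbf v_h)\|\le Cr\|u-u_h\|.$$

This proves (5.7). Finally, (5.8) follows from $\operatorname{div}\mathbf v_h=\pi_h(\Delta y+u-u_h)$. ∎

## 6 Examples

We use two problems with $\alpha=1$. Let $\Gamma$ be the unit circle.

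**Example 6.1** (the test problem of [5, Section 5]). Let $\Omega=\{|x|<2\}$, $[a,b]=[-2,2]$, $\delta=\frac12$ and $f=2\cdot\mathbf 1_{|x|<1}$. Put $u=-\mathbf 1_{|x|<1}$, let $y$ be its state and let $y_0=y$. Then $\nabla y=-x/2$ for $|x|<1$, and $y=\frac12\log(2/|x|)$ for $|x|>1$. We set $e(x)=-x/|x|$ and $\hat u=-f$.

**Example 6.2** (analytic data and $f=0$). Let $\Omega=\{1<|x|<2\}$, $[a,b]=[-11,11]$ and $\delta=1$. With $t=|x|-1$ put

$$y=t(1-t)^3(1+3t),\qquad u=-\Delta y,\qquad y_0=y+\Delta^2y.$$

From $y_{tt}=-12t(1-t)(3-5t)$ we find $-0.512\le y_t\le y_t(0)=1$ and $|u|\le10$. Moreover $u=-1$ on $\Gamma$ and $u=0$ on $|x|=2$. We set $e(x)=x/|x|$ and $\hat u=0$.

In both examples $\nabla y=\delta e$ on $\Gamma$. For any control $\tilde u$ with state $\tilde y$, Green's formula gives

$$J'(u)(\tilde u-u)=\int_\Gamma e\cdot\nabla(y-\tilde y).\tag{6.1}$$

The right-hand side is nonnegative for feasible $\tilde u$, so $u$ is optimal. Furthermore, $u$ stays away from the bounds $a$ and $b$. The state lies in $W^{2,\infty}(\Omega)$ and is smooth on $1\le|x|\le2$, and the outer limit of $\operatorname{dev}D^2y$ vanishes nowhere on $\Gamma$.

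**Theorem 6.3.** *Let $1<\beta\le2$ and $\epsilon>0$. For each of the two examples there is a family in $\mathcal M_\beta$ on which the solutions of (3.2) satisfy*

$$\|u-u_h\|\ge h^{1-\beta/2+\epsilon}\qquad\text{for all small }h.$$

*Proof.* Fix $n$ so large that Section 5 applies and $\frac32s<\epsilon$. Put

$$\eta=r\rho^{s-1},\qquad\ell=\eta/|\log r|,\qquad\epsilon_1=(\beta-1)/4.$$

By (5.6) we have $r\le\rho$, $\eta\to0$, $r^{1-\epsilon_1}=o(\ell)$ and $r^{-\epsilon_1}\rho\to0$.

Let $L\ge4$ be a constant, to be fixed in Step 1. Partition the layer $U=\{1<|x|<1+\ell\}$ into polar rectangles $U_1,\dots,U_I$ of equal area and of diameter at most $Cr$. We do this so that each $U_i$ contains the closed disc of radius $Lr$ about a lattice point $x_i$. These points define the mesh, and $I$ is comparable to $\ell/r^2$.

Let $E=\|u-u_h\|$. We assume that along a subsequence

$$E\le\rho^s\ell^{1/2}/|\log r|,\tag{6.2}$$

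and derive two incompatible estimates for $J'(u)(u_h-u)$.

*Step 1: a control which cancels the amplification.* Choose a smooth function $\chi$ with $\chi=1$ for $|x|\le3$, $\chi=0$ for $|x|\ge L$ and $|x||\nabla\chi|+|x|^2|D^2\chi|\le C/\log L$. Put

$$y^*=y-\tfrac12\sum_i\chi\Big(\frac{x-x_i}r\Big)\,B_i(x-x_i)\cdot(x-x_i),\qquad u^*=-\Delta y^*-f.$$

The quadratic polynomials are harmonic, so $|u^*-u|\le C/\log L$ with $C$ independent of $L$. We fix $L$ so that $u^*\in K$. As $y^*-y$ has compact support in $U$, we obtain from (6.1)

$$J'(u)(u^*-u)=0,\qquad\|u^*-u\|\le C\ell^{1/2}.\tag{6.3}$$

Moreover $|\nabla y^*|\le\delta+Cr$ and $|D^2y^*|\le C$.

On $S_i$, the field $\nabla y^*$ is given by (5.9) without its third term, and $|\nabla\mathbf r_i|\le Cr$. Outside $\Sigma$ the elements have size $O(r\rho)$. Hence

$$\|\nabla y^*-\Pi\nabla y^*\|_{L^\infty}\le C(r^2+r\rho)\le Cr\rho.$$

By (3.6) and Lemma 3.2, the discrete flux of $u^*$ is bounded by $\delta+Cr^{1-\epsilon_1}$. By (4.1), the element means of the discrete flux of $\hat u$ are bounded by $\delta-\delta_0/2$. Thus $(1-t)u^*+t\hat u$ is feasible for (3.2) with $t=Cr^{1-\epsilon_1}$.

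The variational inequality for $u_h$ and (3.5) now give $J'(u_h)(u^*-u_h)\ge-Cr^{1-\epsilon_1}$. On the other hand, $J$ is quadratic and convex, so (6.3) implies

$$J'(u_h)(u^*-u_h)\le-J'(u)(u_h-u)+J''(u_h-u,u^*-u).$$

Together these yield

$$J'(u)(u_h-u)\le CE\ell^{1/2}+Cr^{1-\epsilon_1}=o(\eta).\tag{6.4}$$

*Step 2: the second mode survives in $\mathbf v_h$.* Since $c\le|B_i|\le C$, each $\|\mathbf b\|_{P_i}$ is comparable to $r^2$, and $\|\mathbf b\|$ is comparable to $r\ell^{1/2}$. We have $\operatorname{osc}\le Cr\ell^{1/2}$ and $\|\mathbf g\|_{L^\infty}\le Cr\rho$. Lemma 3.1 gives

$$\|R_h\mathbf g\|_\Sigma\le CI^{1/2}r^{2-\epsilon_1}\rho=o(r\ell^{1/2}).$$

Thus (5.7) and (6.2) imply $\|Q\mathbf v_h-\mathbf b\|\le\frac78\|\mathbf b\|$, and so $(Q\mathbf v_h,\mathbf b)\ge\frac18\|\mathbf b\|^2$. Using (5.8) as well, we obtain

$$\frac1I\sum_i\|Q\mathbf v_h\|_{P_i}\ge cr^2,\qquad\frac1{\rho I}\sum_iG_i\le\frac{Cr}{\rho\ell^{1/2}}(E+\operatorname{osc})=o(\eta).\tag{6.5}$$

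*Step 3: the constraint is tightened by $c\eta$.* By (3.1), Lemma 5.3 applies on each $P_i$. Let $e_i=e(x_i)$. After scaling, (5.4) and the feasibility of $u_h$ give

$$\delta\ge e_i\cdot\fint_{P_i}\mathbf v_h+c\rho^{s-1}r^{-1}\|Q\mathbf v_h\|_{P_i}-C\rho^{-1}G_i-Cr.$$

Write the continuous flux of $u_h$ as $\mathbf v-\mathbf z$, so that $\|\mathbf z\|_{H^1}\le CE$. By the first estimate of Lemma 3.3, its mean over $P_i$ differs from that of $\mathbf v_h$ by $O(r^{1-\epsilon_1})$. Also $e_i\cdot\fint_{P_i}\mathbf v\ge\delta-C\ell$. Averaging over $i$ and inserting (6.5), we find

$$\frac1I\sum_ie_i\cdot\fint_{P_i}\mathbf z\ge c\eta.$$

Poincaré's inequality gives $|e_i\cdot\fint_{P_i}\mathbf z-\fint_{U_i}e\cdot\mathbf z|\le C\|\mathbf z\|_{H^1(U_i)}$. Integration along rays gives $|\fint_Ue\cdot\mathbf z-\fint_\Gamma e\cdot\mathbf z|\le C\ell^{1/2}E$. The total error is at most $C(I^{-1/2}+\ell^{1/2})E=o(\eta)$. Hence, by (6.1),

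$$J'(u)(u_h-u)=\int_\Gamma e\cdot\mathbf z\ge c\eta,$$

which contradicts (6.4). Therefore (6.2) fails for all small $r$, that is,

$$E>r^{1-\beta/2+\frac32s(\beta-1)}|\log r|^{-3/2}.$$

Since $h=r/2$ and $\frac32s<\epsilon$, the theorem follows. ∎

Beyond $\beta=2$, feasibility alone prevents convergence.

**Theorem 6.4.** *Consider the Poisson case on a bounded smooth domain $\Omega\subset\mathbb R^2$, and let $\beta>2$. There are a family in $\mathcal M_\beta$ and a constant $c>0$, depending only on $\Omega$ and $\beta$, with the following property. For all data $f,a,b,\delta$, every $u\in L^2(\Omega)$ with state $y$, and any controls $u_h$ which are feasible for (3.2) along a sequence $h\to0$,*

$$\liminf_{h\to0}\|u-u_h\|\ge c\,\|\operatorname{dev}D^2y\|.$$

*The right-hand side is positive unless $y=0$, or $\Omega$ is a disc and $y$ is a radial quadratic polynomial.*

*Proof.* Fix $n$ so large that Section 5 applies and $(\beta-1)(1-s)>1$. Then $\rho^{1-s}=o(r)$. Let the squares $S_i$ tile $\Omega$ up to a boundary strip of width $O(r)$. Since $D^2y\in L^2$, we have $\operatorname{osc}\to0$ and

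$$\liminf r^{-1}\|\mathbf b\|\ge c\|\operatorname{dev}D^2y\|,\qquad\|R_h\mathbf g\|\le Cr\|D^2y\|_{\Omega\setminus\Sigma}=o(r).$$

After scaling, (5.3) gives $\|Q\mathbf v_h\|_{P_i}\le Cr\rho^{1-s}\delta+CrG_i$. As $I\le Cr^{-2}$, we infer from (5.8) that $\|Q\mathbf v_h\|\le Cr\|u-u_h\|+o(r)$. Then (5.7) yields $\frac14\|\mathbf b\|\le Cr\|u-u_h\|+o(r)$, which proves the estimate.

If $\operatorname{dev}D^2y=0$, taking the divergence shows that $\Delta y$ is constant. Thus $D^2y$ is a constant multiple of the identity, and the boundary condition leaves only the stated cases. ∎

**Corollary 6.5.** *Let $f=0$, and use the meshes of Theorem 6.4.*

*(i) Suppose that $a\le0\le b$, that the solution $u$ of (2.2) also minimizes $J$ over all of $L^2(\Omega)$, and that $\operatorname{dev}D^2y\not\equiv0$. Then $\liminf\|y-y_h\|>0$.*

*(ii) If $\Omega$ is not a disc, there are $a<b$ such that, for every $\delta$, problem (3.2) has no feasible point for small $h$. This includes all $\delta$ for which (2.3) holds.*

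*Proof.* (i) The zero control is feasible for (3.2). Hence $u_h$ exists, and $J'(u_h)u_h\le Ch$ by (3.5). Let $y^h$ be the continuous state of $u_h$. From $J'(u)=0$ we compute $J'(u_h)u=(y_0,y^h-y)$. With (3.4) this gives

$$\alpha\|u-u_h\|^2\le J'(u_h)(u_h-u)\le\|y_0\|\,\|y-y_h\|+Ch,$$

and Theorem 6.4 applies.

(ii) Apply Theorem 6.4 to $u=1$. Take $a=1$ and $b>1$ with $(b-1)|\Omega|^{1/2}<c\|\operatorname{dev}D^2y\|$. ∎

**Remark 6.6.** The proof of Theorem 6.4 does not use the fineness of the lattice. If the frames are omitted and the lattice has width $rH$, the meshes arise from a quasi-uniform family by repeated bisection at the points $x_i$. The estimate of [5] holds on that family, so refinement alone can destroy convergence.

**Remark 6.7.** The meshes contain angles of size $\pi/n$, and $n\to\infty$ as $\epsilon\to0$ in Theorem 6.3. Such a dependence is unavoidable, since Theorem 4.1 gains a positive exponent $\nu$ for each fixed $\kappa$. We have not determined the exact order for a prescribed minimal angle, for the state alone when $\beta\le2$, or in three dimensions. For pointwise bounds on the state itself, an example showing the optimality of an error bound is given by Vierling [14].
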